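# Selective Inference after Marginal Screening in Logistic Regression up to the Separation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of a coefficient must be corrected when the model was chosen from the same data. For logistic regression after marginal screening of $K$ out of $d$ variables, Umezu and Takeuchi (2019) proposed a closed-form truncated normal $p$-value. Their analysis requires $K^3/n\to0$, sure screening, and a weak correlation condition that excludes generic designs with $d>n$. In this paper, we prove that the $p$-value is asymptotically uniform, conditionally on both the design and the selected model, when $K\log(ed/K)=o(n)$. We assume that the tested covariate is Gaussian given the others, with its conditional mean included in the fit. The other covariates are arbitrary, and screening may miss weak signals. For independent Gaussian designs, we determine the exact range of the test with an intercept. It is valid below the threshold $K\log(d/K)=2n\log(n/K)$, and above this threshold the selected variables separate the data and the test is undefined.

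## 1 Introduction

Marginal screening (Fan and Lv, 2008) keeps the $K$ variables most associated with the response. A classifier is then fitted to these variables and its coefficients are tested. The usual $p$-values are too small, because the variables were kept for looking significant. *Selective inference* corrects this by controlling the type I error conditionally on the outcome of the selection.

Umezu and Takeuchi (2019), hereafter UT, developed such a test for logistic regression. It needs only one fit and the largest unselected score. Their main result asserts asymptotic conditional validity for a selected set $S$ under five conditions:

- (C0) sure screening;
- (C1) bounded eigenvalues and row norms of order $\sqrt K$ for $X_S$;
- (C2) a bounded linear predictor;
- (C3) $K^3/n\to0$;
- (C4) $\|X_{S^c}^\top X_S\|/\sqrt n=O(K)$.

For an independent Gaussian design and a fixed $S$, the left side of (C4) is at least of order $\sqrt{d-K}$. Hence (C3) and (C4) force $d=o(n^{2/3})$. UT observed good behavior well outside this range in simulations with Gaussian designs, and suggested that both conditions could be relaxed.

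We determine how far they can be relaxed for such designs. Theorem 1 proves conditional validity when $K\log(ed/K)=o(n)$. It uses neither (C1) nor (C4), and it weakens (C0) and (C2). Theorem 2 finds the sharp threshold, with its constant, for independent Gaussian covariates. When $d=n^\gamma$ with $\gamma>1$, the admissible model size rises from $o(n^{1/3})$ to
$$\frac{2}{\gamma-1}\cdot\frac{n\log\log n}{\log n}.$$

Our guarantees are conditional on the design, as in UT, but they hold for typical designs and selection events rather than for all of them. Our assumptions are therefore not nested with those of UT. Some change is necessary: Example 1 shows that the test can fail under (C0)–(C4).

Section 2 reviews related works, and Section 3 defines the test and the assumptions. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

### Notation

The columns of $X\in\mathbb R^{n\times d}$ are $X_1,\dots,X_d$, and $X_{-j}$ omits $X_j$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $g_0$ for a standard normal variable. Let $\psi(x)=\log(1+e^x)$, applied coordinatewise to vectors. For $h\in\mathbb R^n$, $Q_h$ is the law of independent Bernoulli variables with means $\psi'(h_i)$, and
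$$\ell(h)=\log Q_h(y)=\sum_i\{y_ih_i-\psi(h_i)\}.$$
For $q,q'\in[0,1]^n$, put $V(q)=\sum_iq_i(1-q_i)$ and $\mathrm{KL}(q\|q')=\sum_i\mathrm{kl}(q_i\|q_i')$, where $\mathrm{kl}$ is the Bernoulli relative entropy. All objects may depend on $n$ unless they are called fixed.

## 2 Selective Inference and Related Works

### 2.1 Selective Inference in the Linear Model

For Gaussian responses, a linear statistic has a truncated normal law given a polyhedral selection event and the orthogonal part of the response (Lee and Taylor, 2014; Lee et al., 2016). This holds exactly, however rare the event is. Fithian et al. (2014) give the general theory for exponential families. Ota (2027) describes the truncation intervals of the Lasso for Gaussian responses in proportional dimensions.

### 2.2 Beyond Normality

Tian and Taylor (2017) and Tibshirani et al. (2018) study the truncated normal pivot under non-Gaussian errors. The latter also show that it can fail in high dimensions. For the logistic Lasso, Taylor and Tibshirani (2018) use fixed-dimensional asymptotics, Duchemin and de Castro (2022) sample from the selection event, and Shen et al. (2026) work with a linearized model. Jasiak and Tuvaandorj (2026) allow a growing dimension through a Gaussian coupling of the score vector, under conditions on rates and selection probabilities. Randomized methods (Tian and Taylor, 2018; Perry et al., 2026) change the selection rule itself. We know of no earlier validity result for an unrandomized closed-form test in logistic regression with $K$ close to $n$.

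In our range, a typical selection event can have probability $\exp\{-(1+o(1))K\log(d/K)\}$. This is far below the additive error of a Gaussian approximation to the scores, so we do not use one.

Instead we use the randomness of the tested column. Model-X methods (Candès et al., 2018) also do so, but their guarantees average over that column, whereas ours condition on it. Our main tool, Lemma 1, extends the second-moment argument of Diaconis and Freedman (1984) for typical projections to relative errors arbitrarily far in the tail. We pay for selection by its description length, as in adaptive data analysis (Dwork et al., 2015). We also use leave-one-out arguments (Sur and Candès, 2019), self-concordance (Bach, 2010), and a likelihood ratio bound of Chardon et al. (2026). Candès and Sur (2020) found the separation threshold for a model fixed in advance by conic geometry. Theorem 2(ii) is a counterpart after screening.

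## 3 Setting and Assumptions

Given $X$, let $y\sim Q_\eta$ with $\eta=X\beta^*$, and put $S^*=\{j:\beta_j^*\ne0\}$.

### 3.1 Marginal Screening and Selection Event

Fix $c\in[0,1]$, and let $y_c=y-c\mathbf 1$ and $z=X^\top y_c$. UT use $c=0$, while $c=1/2$ corresponds to labels $\pm1$. For $1\le K<d$, let $\hat S$ index the $K$ largest $|z_k|$, with ties broken by index. Let $\hat s$ collect the signs of the selected scores, and put $M=\max_{k\notin\hat S}|z_k|$.

### 3.2 Selective Test

For a subspace $\mathcal H\subset\mathbb R^n$, the *fit* of $y$ in $\mathcal H$ is the unique $q$ in the closure of $\psi'(\mathcal H)$ such that $y-q\perp\mathcal H$. It is the vector of fitted probabilities, and it exists even when the maximum likelihood estimator does not (Barndorff-Nielsen, 1978, Chapter 9). Expanding the relative entropy gives
$$\ell(h)=(y-q)^\top h+\sup_{\mathcal H}\ell-\mathrm{KL}(q\|\psi'(h)),\qquad h\in\mathbb R^n.\tag{1}$$

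To test $\beta_j^*=0$ for $j\in\hat S$, we regress $y$ on $X_{\hat S}$ and on an optional $n\times m$ matrix $Z$ of adjustment covariates. Put $\mathcal H_j=\mathrm{span}(Z,X_{\hat S\setminus\{j\}})$, and let $\tilde\pi$ be the fit in $\mathcal H_j+\mathrm{span}(X_j)$. The estimated coefficient and its information are
$$\hat\beta_j=\arg\max_\beta\sup_{h\in\mathcal H_j}\ell(h+\beta X_j),\qquad I_j=\min_{h\in\mathcal H_j}\sum_i\tilde\pi_i(1-\tilde\pi_i)(X_{ij}-h_i)^2.\tag{2}$$
In regular cases, $I_j^{-1/2}$ is the usual standard error. The selective $p$-value is
$$P_j=\frac{\bar\Phi(T_j)}{\bar\Phi\{T_j-(|z_j|-M)/\sqrt{I_j}\}},\qquad T_j=\hat s_j\hat\beta_j\sqrt{I_j}.\tag{3}$$
If $\hat\beta_j$ does not exist or $I_j=0$, the test is undefined and we set $P_j=1$.

With $c=0$ and no $Z$, $2\min(P_j,1-P_j)$ is the plug-in $p$-value of Algorithm 1 in UT. Here we have corrected a sign slip in their simplified formula for the lower truncation point.

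On $\{j\in\hat S\}$, we measure the conditional error by
$$\Delta_j=\sup_{0<\alpha<1}\bigl|\mathrm P(P_j\le\alpha\mid X,\hat S,\hat s)-\alpha\bigr|.$$
The error of the two-sided version is at most $2\Delta_j$.

**Example 1.** Let $d=3$, $K=2$, $c=0$ and $\beta^*=(b,0,0)^\top$ with $b>0$, and let $8$ divide $n$. Take $X_{i1}=0,1,-1$ on three groups of sizes $n/2,n/4,n/4$. Within each group, let $X_{i2}=\pm1$ equally often. Let $X_{i3}=X_{i2}$ on the first group and $X_{i3}=-X_{i2}$ elsewhere. The columns are orthogonal, and (C0)–(C4) hold.

However, the standardized pair $(z_2,z_3)$ converges to a centered normal pair $(\xi_2,\xi_3)$ with correlation $\{1-4\psi''(b)\}/\{1+4\psi''(b)\}$. The selection event $\{\hat S=\{1,2\},\hat s=(1,1)\}$ has limiting probability $1/4$. Given this event, $P_2$ converges in law to $\bar\Phi(\xi_2)/\bar\Phi(|\xi_3|)$ conditioned on $\xi_2>|\xi_3|$. This limit tends to one in probability as $b\to\infty$. So for large $b$ the two-sided test rejects a true null with probability close to one. The reason is that (C4) ignores the weights $\psi''(\eta_i)$ in the covariance of the scores.

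We use the following conditions instead.

**(A1)** $\beta_j^*=0$ and $X_j=\mu+\sigma g$, where $\sigma>0$ and $g\sim\mathrm N(0,I_n)$ is independent of $X_{-j}$. Both $Z$ and $\mu$ are functions of $X_{-j}$, and $\mu\in\mathrm{span}(Z)$.

**(A2)** $K\log(ed/K)=o(n)$ and $m=o(n)$.

Condition (A1) places no restriction on $X_{-j}$, which may be deterministic, discrete or collinear. For independent centered Gaussian covariates, it holds without $Z$. For correlated centered Gaussian rows, $Z$ may be any set of columns containing the neighbors of $j$ in the conditional independence graph. In the autoregressive design simulated by UT, the two adjacent columns suffice. The test does not use $\mu$ or $\sigma$.

For a fixed $v>0$ and any sequence $a_n=o(n)$, define the event
$$\mathcal E_j=\Bigl\{\sum_i\psi''(\eta_i)\ge vn,\quad\min_{h\in\mathcal H_j}\|\eta-h\|_1\le a_n\Bigr\}.$$
For a null variable $j$ and a suitable $v$, it holds whenever $\eta$ is bounded and $S^*\subset\hat S$. It also allows screening to miss any number of signals, provided their combined contribution to the linear predictor vanishes on average.

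## 4 Main Results

**Theorem 1.** *Suppose that (A1) and (A2) hold and that $\log\{1/\mathrm P(j\in\hat S)\}=o(n)$. Then*
$$\mathrm E[\Delta_j1_{\mathcal E_j}\mid j\in\hat S]\to0.$$

The theorem covers null variables selected by chance, with probability as small as $e^{-o(n)}$. It also covers those selected almost surely through correlation with a signal. The condition on $\mathrm P(j\in\hat S)$ disappears when we average over the reported tests.

**Corollary 1.** *Suppose that (A1) holds for every $j\notin S^*$, each with its own $Z$ of at most $m$ columns, and that (A2) holds. Then*
$$\mathrm E\Bigl[\frac1K\sum_{j\in\hat S\setminus S^*}\Delta_j1_{\mathcal E_j}\Bigr]\to0.$$

For independent covariates, the test remains valid beyond (A2), up to an explicit threshold. Define
$$\kappa_n=\frac{K\log(d/K)}{\{1+(1-2c)^2\}\,n\log(n/K)}.$$

**Theorem 2.** *Let $X$ have independent $\mathrm N(0,1)$ entries, and let $Z=\mathbf 1$. Suppose that $\|\beta^*\|=O(1)$, $|S^*|=o(K)$, $K=o(n)$, $d\ge n$ and $\log d=O(\sqrt n)$.*

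*(i) If $\limsup\kappa_n<1$ and $\mathrm P(S^*\subset\hat S)\to1$, then $\mathrm E[\Delta_j\mid j\in\hat S]\to0$ for $j\notin S^*$.*

*(ii) If $\liminf\kappa_n>1$, then with probability tending to one, $(\mathbf 1,X_{\hat S})$ separates the two classes completely. In that case $I_j=0$ for every $j\in\hat S$, and the test is undefined.*

The range of $d$ extends to the rate $\log d=O(n^\xi)$, $\xi<1/2$, that UT quote for sure screening. For $c=0$ and $\log d=n^\xi$, the critical size is $K\sim2\xi n^{1-\xi}\log n$. For $c=0$ and $d=n^\gamma$, it is the one displayed in Section 1. Centering the response at $c=1/2$ halves these values.

Near the threshold, the selected noise variables classify almost every observation correctly, and the fit is far from the true model. The test remains valid because the law of $y$ given the selection is close, on an exponential scale, to another logistic model in the selected variables.

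## 5 Theoretical Analysis

Both validity results follow from Proposition 1 below. Besides standard concentration and empirical process inequalities (Boucheron et al., 2013), we use three known results.

- **Gebelein (1941).** If $(\xi,\xi')$ is bivariate normal with correlation $\varrho$, then $|\mathrm{Cov}(a(\xi),b(\xi'))|\le|\varrho|\{\mathrm{Var}\,a(\xi)\,\mathrm{Var}\,b(\xi')\}^{1/2}$.
- **Chardon et al. (2026, Lemma 2.2).** If $\dim\mathcal H\le k$ with $1\le k\le n$, and $y\sim Q_h$, then $\mathrm E\exp\{\sup_{\mathcal H}\ell-\ell(h)\}\le(en/k)^k$.
- **Gordon (1988).** Let $B\in\mathbb R^{n\times p}$, $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^p$ be standard Gaussian. For a nonempty compact set $\mathcal D$ of unit vectors, $\mathrm E\min_{\lambda\in\mathcal D}\|B^\top\lambda\|\ge\mathrm E\|\gamma'\|-\mathrm E\max_{\lambda\in\mathcal D}\lambda^\top\gamma$.

### 5.1 A Decoupling Lemma

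Fix $\alpha\in(0,1)$. For $L\in\mathbb R$, put
$$\chi_L(x)=1\{x>L\}\bigl(1\{\bar\Phi(x)\le\alpha\bar\Phi(L)\}-\alpha\bigr).$$
Then $\mathrm E\chi_L(g_0)=0$ and $|\chi_L(x)|\le1\{x>L\}$.

**Lemma 1.** *For every $\delta\in(0,1)$ there is $\varepsilon>0$, depending only on $\delta$, with the following property. If $g\sim\mathrm N(0,I_n)$ and $\nu$ is a finite measure on pairs $(w,L)$ with $\|w\|=1$, then*
$$\mathrm E\Bigl|\int\chi_L(g^\top w)\,d\nu\Bigr|\le\delta\int\bar\Phi(L)\,d\nu+2\sqrt{\mathcal O},\qquad\mathcal O=(\nu\otimes\nu)\{|w^\top w'|>\varepsilon\}.$$

The point is that $\varepsilon$ does not depend on the size of $L$. To achieve this, we resample only a fraction of order $L^{-2}$ of the variance of $g$.

*Proof.* Let $\Gamma=2/\delta$. Split $\nu$ into $\nu_0$, supported on $L<2\Gamma$, and $\nu_i$, supported on $2^i\Gamma\le L<2^{i+1}\Gamma$ for $i\ge1$. For $\nu_i$, put $\tau=2^{-i}$ and write $g=\sqrt{1-\tau^2}\,g_1+\tau g_2$ with independent standard Gaussian vectors. Let
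$$b=b(w,L)=\mathrm P(g^\top w>L\mid g_1).$$

Given $g_1$, Gebelein's inequality bounds the covariance of $\chi_L(g^\top w)$ and $\chi_{L'}(g^\top w')$ by $|w^\top w'|\sqrt{bb'}$. Hence the conditional variance of the integral is at most
$$\varepsilon\Bigl(\int\sqrt b\,d\nu_i\Bigr)^2+\iint_{|w^\top w'|>\varepsilon}\sqrt{bb'}\,d\nu_i\,d\nu_i.$$
Since $\mathrm E\sqrt{bb'}\le\{\bar\Phi(L)\bar\Phi(L')\}^{1/2}$, it follows that
$$\mathrm E\Bigl|\int\chi_L(g^\top w)\,d\nu_i\Bigr|\le\int\Bigl\{\mathrm E\bigl|\mathrm E[\chi_L(g^\top w)\mid g_1]\bigr|+\sqrt\varepsilon\,\mathrm E\sqrt b\Bigr\}d\nu_i+\sqrt{e_i\mathcal O},\tag{4}$$
where $e_0=1$ and $e_i=\bar\Phi(2^i\Gamma)$. Note that $\sum_i\sqrt{e_i}\le2$.

For $i=0$ we have $\tau=1$. The first term in braces vanishes, and $\mathrm E\sqrt b\le\bar\Phi(L)/\bar\Phi(2\Gamma)^{1/2}$.

For $i\ge1$ we have $\tau\le1/2$ and $\Gamma\le L\tau<2\Gamma$. Let $a$ be measurable with $|a|\le1$, and put $\bar a(x)=\mathrm E[a(g_1^\top w)\mid g^\top w=x]$. This is an average against $\mathrm N(\sqrt{1-\tau^2}\,x,\tau^2)$, so $\bar a$ is $\tau^{-1}$-Lipschitz. Because $\chi_L$ is centered,
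$$\mathrm E[a(g_1^\top w)\chi_L(g^\top w)]=\mathrm E[\{\bar a(g_0)-\bar a(L)\}\chi_L(g_0)]\le\frac{\mathrm E(g_0-L)_+}{\tau}\le\frac{\bar\Phi(L)}{L\tau}.$$
Taking the supremum over $a$ bounds the first term in braces by $\bar\Phi(L)/\Gamma$.

For the second term, the density of $\sqrt{1-\tau^2}\,g_1^\top w$ at $L-\tau x$ is at most $2\phi(L-\tau x)\le2\phi(L)e^{L\tau x}$. Using $\phi(L)\le2L\bar\Phi(L)$, we obtain
$$\mathrm E\sqrt b\le2\tau\phi(L)\int_{\mathbb R}e^{L\tau x}\bar\Phi(x)^{1/2}dx\le C_\Gamma\bar\Phi(L),$$
where $C_\Gamma$ depends only on $\Gamma$. Enlarge $C_\Gamma$ to cover $i=0$, choose $\varepsilon$ with $C_\Gamma\sqrt\varepsilon\le\delta/2$, and sum (4) over $i$. ∎

### 5.2 A General Validity Criterion

Let $D$ be a random element, let $y\in\{0,1\}^n$ be random, and let $g\sim\mathrm N(0,I_n)$ be independent of $(D,y)$. Let $F$ and $M'\in(-\infty,\infty]$ be functions of $(D,y)$, with $F$ taking finitely many values. Put
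$$G=\{M'<\infty\},\qquad A=\{g^\top y_c>M'\}.$$
For each value $f$ of $F$, let the following be functions of $D$: a subspace $\mathcal H_f$ of dimension at most $k$, where $1\le k\le n$; a vector $h_f\in\mathcal H_f$; and a number $C_f\ge0$.

Define $\hat\beta$ and $I$ by (2), with $(g,\mathcal H_F)$ in place of $(X_j,\mathcal H_j)$. Put
$$T=\hat\beta\sqrt I,\qquad\hat L=T-(g^\top y_c-M')/\sqrt I,\qquad P=\bar\Phi(T)/\bar\Phi(\hat L),$$
with $P=1$ when these are undefined.

**Proposition 1.** *Suppose that, for a deterministic sequence $V_0$,*

*(P1) $\mathrm P(y=y',F=f,G\mid D)\le C_fQ_{h_f}(y')$ for all $y'$ and $f$;*

*(P2) $V:=V(\psi'(h_F))\ge V_0$ on $G$;*

*(P3) $\log_+\mathrm E\sum_fC_f+\log\{1/\mathrm P(A)\}+k\log(en/k)=o(V_0)$.*

*Then, for every fixed $\alpha\in(0,1)$,*
$$\mathrm E\bigl|\mathrm E[(1\{P\le\alpha\}-\alpha)1_A\mid D,g,F]\bigr|=o(\mathrm P(A)).\tag{5}$$

*Proof.* Condition (P3) implies $V_0\to\infty$. Throughout, $o_p$ and $O_p$ refer to $\mathrm P(\cdot\mid A)$. Write $\mathcal H=\mathcal H_F$ and $\pi=\psi'(h_F)$. Let $\hat\pi$ be the fit in $\mathcal H$, and let $\Pi$ be the orthogonal projection onto $\mathrm{span}(\pi-c\mathbf 1)$.

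**Step 1: the response after selection.** Suppose that sets $\mathcal Y_f$, depending on $D$, satisfy $Q_{h_f}(\mathcal Y_f)\le2\exp\{-\epsilon V(\psi'(h_f))\}$ for a fixed $\epsilon>0$ whenever $V(\psi'(h_f))\ge V_0$. By (P1)–(P3),
$$\mathrm P(y\in\mathcal Y_F,G)\le2e^{-\epsilon V_0}\,\mathrm E\sum_fC_f=o(\mathrm P(A)).$$
Applying this to exponential tail bounds under $Q_{h_f}$ gives
$$\|y-\pi\|^2-V,\quad(\pi-c\mathbf 1)^\top(y-\pi),\quad\|\Pi(y-\pi)\|^2,\quad\mathrm{KL}(\hat\pi\|\pi)\quad\text{are all }o_p(V).\tag{6}$$
For the first two we use Bernstein's inequality, and for the third Hoeffding's. For the last, (1) gives $\mathrm{KL}(\hat\pi\|\pi)=\sup_{\mathcal H}\ell-\ell(h_F)$, and we use the bound of Chardon et al. with Markov's inequality.

From $\mathrm{kl}(a\|b)=\int_b^a(a-x)/\{x(1-x)\}\,dx$, we get $(a-b)^2\le2\,\mathrm{kl}(a\|b)\{b(1-b)+|a-b|\}$. The Cauchy–Schwarz inequality then yields
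$$\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q')\{V(q')+\|q-q'\|_1\}.\tag{7}$$
Hence $\|\hat\pi-\pi\|_1=o_p(V)$ and $V(\hat\pi)=V+o_p(V)$.

**Step 2: an ideal pivot.** Define
$$\rho=\|(I_n-\Pi)(y-\pi)\|,\quad w=\frac{(I_n-\Pi)(y-\pi)}\rho,\quad\xi=g^\top w,\quad L=\frac{M'-g^\top\Pi y_c}\rho.$$
By (6), $\rho^2=V+o_p(V)$. We may therefore restrict attention to $G'=G\cap\{\rho^2\ge V_0/2\}$, at a cost of $o(\mathrm P(A))$.

Since $(I_n-\Pi)y_c=\rho w$, we have
$$g^\top y_c-M'=\rho(\xi-L).\tag{8}$$
Given $(D,y,\Pi g)$, the variable $\xi$ is standard normal, and $A=\{\xi>L\}$. So $P^\circ=\bar\Phi(\xi)/\bar\Phi(L)$ is uniform given $A\cap G'$.

We now prove (5) for $P^\circ$. Fix $f$, and condition on $D$ and on $\Pi g$, with $\Pi$ evaluated at $F=f$. Let $\nu_f$ be the image of $\mathrm P(y\in\cdot\,,F=f,G'\mid D)$ under $y\mapsto(w,L)$. On $F=f$, every $w$ lies in the kernel of $\Pi$, so Lemma 1 applies conditionally.

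For any $w'$ in the support of $\nu_f$, we have $w^\top w'=(y-\pi)^\top w'/\rho$. Thus (P1) and Hoeffding's inequality give
$$(\nu_f\otimes\nu_f)\{|w^\top w'|>\varepsilon\}\le2C_f^2e^{-\varepsilon^2V_0}.$$
Summing the bound of Lemma 1 over $f$ and taking expectations, we obtain
$$\mathrm E\bigl|\mathrm E[(1\{P^\circ\le\alpha\}-\alpha)1_{A\cap G'}\mid D,g,F]\bigr|\le\delta\,\mathrm P(A)+3e^{-\varepsilon^2V_0/2}\,\mathrm E\sum_fC_f.$$
By (P3), and since $\delta$ is arbitrary, the left side is $o(\mathrm P(A))$. It remains to prove that $P-P^\circ=o_p(1)$.

**Step 3: the score.** Let $u=y_c/\|y_c\|$ and $\zeta=g^\top u$. The event $A$ is determined by $(D,y,\zeta)$. So under $\mathrm P(\cdot\mid A)$ we may write
$$g=\zeta u+(I_n-uu^\top)g^\circ,$$
with $g^\circ$ standard Gaussian and independent of $(D,y,\zeta)$.

The bound $\mathrm P(|\zeta|>x\mid A\cap G')\le2e^{-x^2/2}/\mathrm P(A\cap G')$ and (P3) give $\zeta=o_p(\sqrt{V_0})$. As $\|u\|_\infty\le1/\|y_c\|\le1/\rho$, it follows that
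$$\|g-g^\circ\|_\infty=o_p(1).\tag{9}$$
Also $\xi=\zeta u^\top w+O_p(1)$, where $u^\top w=\rho/\|y_c\|\le1$. In particular, $\xi=o_p(\sqrt V)$.

Put $r=y-\hat\pi-\rho w=\pi-\hat\pi+\Pi(y-\pi)$. Step 1 gives $\|r\|=o_p(\sqrt V)$ and
$$y_c^\top r=\|y-\pi\|^2+(\pi-c\mathbf 1)^\top(y-\pi)+y_c^\top(\pi-\hat\pi)-\rho^2=o_p(V).$$
Hence $u^\top r=o_p(\sqrt V)\,u^\top w$, and so
$$g^\top r=\zeta u^\top r+O_p(\|r\|)=o_p(\sqrt V)(1+|\xi|).$$
The score $W=g^\top(y-\hat\pi)=\rho\xi+g^\top r$ therefore satisfies
$$W/\sqrt V=\xi+o_p(1+|\xi|),\qquad W=o_p(V).\tag{10}$$

**Step 4: the estimator.** Let $v_i=\hat\pi_i(1-\hat\pi_i)$. We first show that, for each fixed $B>0$,
$$\inf_{h\in\mathcal H}\sum_iv_i\min\{(g_i+h_i)^2,B^2\}\ge V\{\mathrm E\min(g_0^2,B^2)-o_p(1)\}.\tag{11}$$

Fix $x>0$ and condition on $(D,y)$. For any $a\in\mathbb R^n$, the sets $\{i:a_i+h_i>0\}$, $h\in\mathcal H$, have VC dimension at most $k$. By Sauer's lemma, the vector $(1\{|g_i^\circ+h_i|>x\})_i$ takes at most $(en/k)^{2k}$ values as $h$ ranges over $\mathcal H$. Symmetrization and the maximal inequality for finite classes show that $\sum_iv_i1\{|g_i^\circ+h_i|>x\}$ differs from its mean, uniformly in $h$, by
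$$O_p\Bigl(\Bigl\{k\log(en/k)\sum_iv_i^2\Bigr\}^{1/2}\Bigr)=o_p(V).$$
That mean is at least $2\bar\Phi(x)\sum_iv_i$, because a shift cannot decrease the two-sided normal tail. Approximating $\min(x^2,B^2)$ from below by step functions and using (9) proves (11).

By (1), the profile log-likelihood ratio is
$$\Lambda(\beta):=\sup_{h\in\mathcal H}\ell(h+\beta g)-\sup_{\mathcal H}\ell=\beta W-J(\beta),\qquad J(\beta)=\inf_{h\in\mathcal H}\mathrm{KL}(\hat\pi\|\psi'(h+\beta g)).$$
The inequality $|\psi'''|\le\psi''$ implies
$$\psi''(a)\omega(x)\le\mathrm{kl}(\psi'(a)\|\psi'(a+x))\le\tfrac12\psi''(a)x^2e^{|x|},\qquad\omega(x)=e^{-|x|}+|x|-1.$$

On the coordinates with $v_i>0$, the logits of $\hat\pi$ agree with an element of $\mathcal H$, since the restriction of $\mathcal H$ to these coordinates is closed. Dropping the other coordinates gives a lower bound on $J$. Letting $\psi'(h)\to\hat\pi$ gives an upper bound. Together,
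$$\inf_{h\in\mathcal H}\sum_iv_i\,\omega(\beta(g_i+h_i))\le J(\beta)\le\frac{\beta^2}2\sum_iv_ig_i^2e^{|\beta g_i|}.$$

Choose a deterministic $\epsilon_n\to0$ with $W/V=o_p(\epsilon_n)$. Uniformly for $|\beta|\le\epsilon_n$, the right side is at most $\{1+o_p(1)\}\beta^2V/2$, by (9) and Chebyshev's inequality. For the left side, note that $\omega(\beta x)\ge\{1-o(1)\}\beta^2\min(x^2,B^2)/2$ for each fixed $B$. Applying (11) and letting $B\to\infty$, we conclude that
$$J(\beta)=\{1+o_p(1)\}\beta^2V/2\quad\text{uniformly for }|\beta|\le\epsilon_n.$$
Since $\Lambda$ is concave, $\hat\beta$ exists with probability tending to one, and
$$\hat\beta=\{1+o_p(1)\}W/V,\qquad\Lambda(\hat\beta)=O_p(W^2/V)=o_p(V).\tag{12}$$

**Step 5: the information.** Let $\tilde\pi$ be the fit in $\mathcal H+\mathrm{span}(g)$, and put $\tilde v_i=\tilde\pi_i(1-\tilde\pi_i)$. By (1) and lower semicontinuity of relative entropy,
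$$\mathrm{KL}(\tilde\pi\|\hat\pi)\le\Lambda(\hat\beta)=o_p(V).$$
So (7) gives $\sum_i|\tilde v_i-v_i|=o_p(V)$. With (11), this yields $I\ge V\{1-o_p(1)\}$.

For the upper bound, we use the inequality
$$\tilde v_ix\le\mathrm{kl}(\tilde\pi_i\|\hat\pi_i)+2v_ie^x,\qquad x\ge0.$$
When $\hat\pi_i\le1/2$, it follows from $ax\le\mathrm{kl}(a\|b)+\log(1-b+be^x)$. The other case follows by taking complements. Applying it with $x=g_i^2/8$ for $|g_i|>B$ gives
$$I\le\sum_i\tilde v_ig_i^2\le\sum_iv_ig_i^2+B^2\sum_i|\tilde v_i-v_i|+8\,\mathrm{KL}(\tilde\pi\|\hat\pi)+16\sum_{|g_i|>B}v_ie^{g_i^2/8}.$$
The first term is $V+o_p(V)$, and the next two are $o_p(V)$. When $\|g-g^\circ\|_\infty\le1$, the last sum is at most $2\sum_iv_ie^{(g_i^\circ)^2/4}1\{|g_i^\circ|>B-1\}$. Its conditional mean divided by $\sum_iv_i$ tends to zero as $B\to\infty$. Hence $I=V+o_p(V)$.

**Step 6: comparison of the pivots.** Combining (8), (10), (12) and Step 5, we have
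$$T=\xi+o_p(1+|\xi|),\qquad T-\hat L=\{1+o_p(1)\}(\xi-L).\tag{13}$$
Since $P^\circ$ is uniform, it suffices to consider deterministic sequences satisfying (13) with $P^\circ\to p\in(0,1)$, and to show that $P\to p$. We may assume that $L$ converges in $[-\infty,\infty]$.

If the limit is less than $\infty$, then $\xi$ has a finite limit, and $(T,\hat L)$ has the same limit as $(\xi,L)$. So $P\to p$.

If $L\to\infty$, the normal hazard satisfies $\phi(x)/\bar\Phi(x)\sim x$, and so $L(\xi-L)\to-\log p$. By (13), $\hat L/L\to1$ and $\hat L(T-\hat L)\to-\log p$. Again $P\to p$. ∎

### 5.3 Proof of Theorem 1 and Corollary 1

Fix a sign $s$, put $D=X_{-j}$, and rename $sg$ as $g$. Since $\beta_j^*=0$, the vector $g$ is independent of $(D,y)$.

Among the scores $z_k$ with $k\ne j$, let $F$ record the index set $S_-$ and the signs of the $K-1$ largest in absolute value. Let $M_-$ be the $K$th largest absolute value. Put
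$$\mathcal H_F=\mathrm{span}(Z,X_{S_-}),\qquad M_s=(M_--s\mu^\top y_c)/\sigma.$$

Almost surely on $\{y_c\ne0\}$,
$$A_s:=\{j\in\hat S,\hat s_j=s\}=\{g^\top y_c>M_s\}.$$
On $A_s$ we have $M=M_-$ and $\mathcal H_j=\mathcal H_F$, and $(X,\hat S,\hat s)$ carries the same information as $(D,g,F)$. Because $\mu\in\mathcal H_F$, the $p$-value $P_j$ equals $P$ of Section 5.2 with $M'=M_s$. Thus, for any event $\mathcal E$ determined by $(D,F)$,
$$\mathrm E\bigl[|\mathrm P(P_j\le\alpha\mid X,\hat S,\hat s)-\alpha|\,1_{A_s\cap\mathcal E}\bigr]=\mathrm E\bigl|\mathrm E[(1\{P_j\le\alpha\}-\alpha)1_{A_s\cap\mathcal E}\mid D,g,F]\bigr|.\tag{14}$$
By monotonicity of distribution functions, $\Delta_j$ is controlled up to any fixed error by finitely many levels $\alpha$. It therefore suffices to show that (14) is $o(\mathrm P(j\in\hat S))$ for each $\alpha$ and $s$.

Let $\mathcal E$ be $\mathcal E_j$ with $\mathcal H_F$ in place of $\mathcal H_j$. The event $\mathcal E\cap\{y_c=0\}$ has probability at most $e^{-vn}$ and is negligible. Set $M'=M_s$ on $\mathcal E$ and $M'=\infty$ elsewhere. We may assume that $\mathrm P(A)\ge\mathrm P(j\in\hat S)/n$, since otherwise there is nothing to prove.

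Let $h_f$ minimize $\|\eta-h\|_1$ over $\mathcal H_f$. Both $\log Q_h(y)$ and $\sum_i\psi''(h_i)$ are $1$-Lipschitz in $h$ for the $\ell_1$ norm. Hence (P1) holds with $C_f=e^{a_n}$, and (P2) holds with $V_0=vn/2$ for large $n$. The variable $F$ takes at most $(2ed/K)^K$ values, and we may take $k=K+m=o(n)$. So (A2) implies (P3), and Proposition 1 proves Theorem 1.

For Corollary 1, indices with $\mathrm P(j\in\hat S)<1/(nd)$ contribute at most $1/n$ in total. Since $\log d\le K\log(ed/K)=o(n)$, Theorem 1 applies along any sequence of the remaining indices, and hence uniformly over them. Finally, $\sum_j\mathrm P(j\in\hat S)=K$. ∎

### 5.4 Proof of Theorem 2

We discard the event $y_c=0$, which has probability at most $2^{-n}$. Let $\mathcal C$ be any event invariant under permutations of the null columns. Then
$$\mathrm P(\mathcal C,j\in\hat S)=\frac{\mathrm E[1_{\mathcal C}|\hat S\setminus S^*|]}{d-|S^*|},\qquad j\notin S^*.$$
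As $K/2\le|\hat S\setminus S^*|\le K$ for large $n$, it follows that
$$\mathrm P(j\in\hat S)\ge1/(2d),\qquad\mathrm P(\mathcal C\mid j\in\hat S)\le2\,\mathrm P(\mathcal C).\tag{15}$$

Along any subsequence with $K\log(ed/K)=o(n)$, part (i) follows from Theorem 1. Indeed, (15) and the law of large numbers give $\mathrm P(\mathcal E_j\mid j\in\hat S)\to1$ for small $v$. So in both parts we may assume that $K\log(d/K)\gtrsim n$. Then $K\gtrsim\sqrt n$ and $\log d=O(K)$.

Put $N=n/K\to\infty$, and define $t$ by $\bar\Phi(t)=K/d$. Then $t\to\infty$ and $t^2\sim2\log(d/K)=O(\sqrt n)$. Marginally, the $y_i$ are independent fair coins, so
$$R_0^2:=\mathrm E\|y_c\|^2=\frac n4\{1+(1-2c)^2\},\qquad\frac{Kt^2}{8R_0^2}\sim\kappa_n\log N.\tag{16}$$

Let $R=\|y_c\|$, $u=y_c/R$ and $\zeta_k=X_k^\top u$ for $k\notin S^*$. Given $(X_{S^*},y)$, the $\zeta_k$ are independent standard normal variables, and they are independent of the vectors $(I_n-uu^\top)X_k$. The selection is determined by $(X_{S^*},y,\zeta)$.

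For a large fixed $C_0$, the following symmetric event $\mathcal C_0$ has probability tending to one:

- $|R/R_0-1|\le n^{-1/4}$, and $|\eta_i|\le C_0$ for at least $n/2$ indices;
- at least $K$ of the $|\zeta_k|$ exceed $t$;
- $\sum_{k\notin S^*}(|\zeta_k|-t)_+^2\le K$.

The second item holds because the count is binomial with mean $\sim2K$. The third holds because the sum has mean at most $4K/t^2$. On $\mathcal C_0$, every selected null variable has $|\zeta_k|>t$, and
$$\sum_{k\in\hat S\setminus S^*}(|\zeta_k|-t)^2\le K.\tag{17}$$

**Proof of (i).** Use the notation of Section 5.3. Fix $\delta>0$ with $\limsup\kappa_n<1-2\delta$, and put $V_0=KN^\delta$ and $b=t/R_0$.

Consider a value $f$ whose index set contains $S^*$. Let $S'$ be its set of $K'=K-1-|S^*|$ null indices, with signs $s_k$. Define
$$\Upsilon_f(y)=\prod_{k\in S'}\exp\{bs_kX_k^\top y_c-b^2\|y_c\|^2/2\},\qquad h_f=\eta+b\sum_{k\in S'}s_kX_k-\tfrac12K'b^2(1-2c)\mathbf 1.$$
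Then $h_f\in\mathcal H_f$. Since $\|y_c\|^2=(1-2c)\sum_iy_i+nc^2$, the function $\log\Upsilon_f$ is affine in $y$, and
$$Q_\eta(y)\Upsilon_f(y)=C_f'Q_{h_f}(y),\qquad C_f'=\sum_{y'}Q_\eta(y')\Upsilon_f(y').$$
Integrating over the columns $X_k$, $k\in S'$, shows that $\mathrm EC_f'=1$. For all other values of $f$, put $h_f=0$ and $C_f=0$.

Let $G$ be the event that $S^*\subset S_-$, that $|R/R_0-1|\le n^{-1/4}$, that $|\zeta_k|>t$ for all $k\in S'$, and that $V(\psi'(h_F))\ge V_0$. It is determined by $(D,y)$. Set $M'=M_s$ on $G$ and $M'=\infty$ elsewhere, so that (P2) holds.

On $G\cap\{F=f\}$, the logarithm of each factor of $\Upsilon_f$ is at least
$$btR-b^2R^2/2=t^2/2-t^2(1-R/R_0)^2/2=t^2/2-O(1).$$
Hence (P1) holds with $C_f=C_f'\exp\{-K't^2/2+O(K)\}$. There are at most $(2ed/K')^{K'}$ relevant values of $f$, and $e^{-t^2/2}=O(tK/d)$. Since $t^2=O(N\log N)$, we obtain
$$\log_+\mathrm E\sum_fC_f=O(K\log t)=O(K\log N)=o(V_0).\tag{18}$$

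Next we show that $\mathrm P(G\mid A_s)\to1$. By (15) and symmetry in the sign, $\mathcal C_0\cap\{S^*\subset\hat S\}$ has probability tending to one given $A_s$. On its intersection with $A_s$, only the bound on $V(\psi'(h_F))$ remains to be checked.

Condition on $(X_{S^*},y,\zeta)$, and put $\Theta=b\sqrt{K'}$. By (16), $\Theta^2\sim8\kappa_n\log N$, and $\Theta$ is bounded away from zero. By (17),
$$\frac1{\sqrt{K'}}\sum_{k\in S'}s_kX_k=\{1+o(1)\}t\sqrt{K'}\,u+(I_n-uu^\top)\gamma,$$
where $\gamma$ is standard Gaussian and the $o(1)$ term is determined by the conditioning. Therefore, uniformly in $i$,
$$h_{F,i}=\eta_i+\Theta(\gamma_i+m_i)-\Theta(\gamma^\top u)u_i,\qquad m_i=\Theta\{y_i-\tfrac12+o(1)\}.$$
The term $\Theta(\gamma^\top u)u_i$ is $o_p(1)$ uniformly in $i$. The events $\{|\gamma_i+m_i|\le1/\Theta\}$ are independent, and for large $n$ each has probability at least
$$(2/\Theta)\,\phi(|m_i|+1/\Theta)\ge N^{-\kappa_n-o(1)}\ge N^{-1+2\delta}.$$
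So with probability tending to one, at least $KN^{2\delta}/4$ indices satisfy $|h_{F,i}|\le C_0+2$. This gives $V(\psi'(h_F))\ge V_0$ for large $n$, as required.

Consequently $\log\{1/\mathrm P(A)\}=O(\log d)=O(K)$. With $k=K$ and (18), condition (P3) follows. Proposition 1 gives (5) for $A=A_s\cap G$, and replacing $A$ by $A_s$ changes its left side by $o(\mathrm P(A_s))$. Now (14), with $\mathcal E$ the whole sample space, proves (i).

**Proof of (ii).** Fix $\delta>0$ with $\liminf\kappa_n>1+\delta$, and put $\mu_n=\{2(1+\delta)\log N\}^{1/2}$. Condition on $(X_{S^*},y,\zeta)$ in $\mathcal C_0$, and let $S'=\hat S\setminus S^*$ and $K'=|S'|\sim K$. Multiplying the selected null columns by their signs gives the matrix
$$\tilde X=u\,(|\zeta_k|)_{k\in S'}^\top+(I_n-uu^\top)\Xi,$$
where $\Xi\in\mathbb R^{n\times K'}$ is standard Gaussian.

Consider coefficients $\theta=\mathbf 1/\sqrt{K'}+\theta'$ with $\theta'\perp\mathbf 1$ and $\|\theta'\|\le1$. By (17) and $\|\Xi^\top u\|=O_p(\sqrt K)$,
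$$\tilde X\theta=\Xi\theta+\varkappa_\theta u,\qquad\varkappa_\theta=t\sqrt{K'}+O_p(\sqrt K)\quad\text{uniformly in }\theta.$$
Add the intercept $-\varkappa_\theta(1/2-c)/R$. The signed margin of observation $i$ is then
$$(2y_i-1)(\Xi\theta)_i+\varkappa_\theta/(2R).$$
By (16), the second term exceeds $\mu_n$ for all such $\theta$, with probability tending to one.

It thus suffices to prove the following. Let $a\sim\mathrm N(\mu_n\mathbf 1,I_n)$, and let $B$ be an independent standard Gaussian $n\times(K'-1)$ matrix. Then, with probability tending to one, some $x$ with $\|x\|\le1$ makes every coordinate of $a+Bx$ positive.

If no such $x$ exists, the minimax theorem gives a unit vector $\lambda\ge0$ with $\lambda^\top a+\|B^\top\lambda\|\le0$. Then $\lambda$ belongs to
$$\mathcal D=\{\lambda\ge0:\|\lambda\|=1,\ \lambda^\top a\le0\},$$
and $\|B^\top\lambda\|\le\|(-a)_+\|$.

We use the bound $\mathrm E(g_0-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. It gives
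$$\mathrm E\|(-a)_+\|^2\le nN^{-1-\delta}=o(K).$$
For $\lambda\in\mathcal D$, $\vartheta>0$ and an independent standard Gaussian $\gamma$, we have $\lambda^\top\gamma\le\|(\gamma-\vartheta a)_+\|$. For a large fixed $\vartheta$,
$$\mathrm E\|(\gamma-\vartheta a)_+\|^2\le n(1+\vartheta^2)N^{-(1+\delta)\vartheta^2/(1+\vartheta^2)}=o(K).$$
Apply Gordon's inequality conditionally on $a$, together with Gaussian concentration for the $1$-Lipschitz function $B\mapsto\min_{\lambda\in\mathcal D}\|B^\top\lambda\|$. Whenever $\mathcal D$ is nonempty, we obtain
$$\min_{\lambda\in\mathcal D}\|B^\top\lambda\|\ge\{1-o_p(1)\}\sqrt K.$$
This exceeds $\|(-a)_+\|$ with probability tending to one, so the required $x$ exists.

The classes are therefore completely separated. The fit is then $\tilde\pi=y$, and $I_j=0$ for all $j\in\hat S$. ∎

## 6 Concluding Remarks and Future Research

For a conditionally Gaussian tested covariate, the closed-form test after marginal screening controls the selective type I error when $K\log(ed/K)=o(n)$, with no eigenvalue or correlation condition on the other covariates. For independent Gaussian designs with sure screening, it remains valid up to the threshold at which the selected variables separate the data.

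Three questions remain open. First, Lemma 1 uses the divisibility of the Gaussian law, and an extension to discrete tested covariates would be useful. Second, our error bounds are additive, so they do not justify a Bonferroni correction at level $\alpha/K$ when $K$ grows. Third, Theorem 2(ii) concerns tests based on the unpenalized fit, and we have not shown that every other test fails beyond the threshold.

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 384–414.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

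Candès, E. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 27–42.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.

Duchemin, Q. and de Castro, Y. (2022). SIGLE: a valid procedure for selective inference with the generalized linear Lasso. arXiv:2203.15348.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS* 28.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70, 849–911.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

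Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 84–106.

Jasiak, J. and Tuvaandorj, P. (2026). Selective inference for survey-weighted generalized linear models: growing dimension and average marginal effects. arXiv:2304.07855.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 907–927.

Lee, J. D. and Taylor, J. E. (2014). Exact post model selection inference for marginal screening. *NeurIPS* 27.

Ota, H. (2027). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

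Shen, Q., Gregory, K. and Huang, X. (2026). Post-selection inference in generalized linear models via parametric programming. arXiv:2603.24875.

Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116, 14516–14525.

Taylor, J. and Tibshirani, R. (2018). Post-selection inference for $\ell_1$-penalized likelihood models. *Canad. J. Statist.* 46, 41–61.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Stat.* 44, 480–499.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46, 679–710.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018). Uniform asymptotic inference and the bootstrap after model selection. *Ann. Statist.* 46, 1255–1287.

Umezu, Y. and Takeuchi, I. (2019). Selective inference via marginal screening for high dimensional classification. arXiv:1906.11382.
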